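\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rbar}{\overline{\mathcal{R}}}
\newcommand{\Rhat}{\hat{\mathcal{R}}}
\newcommand{\tmin}{\theta_{\min}}

\title{Index-Bias Scheduling with Rate Guarantees over Ergodic Channels:
Convergence without Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network slice in a 5G cell may carry minimum rate guarantees. Kumar and Sundaresan enforce these by adding index-biases to a gradient scheduler, with step-size $a$ for the throughput averages and $b$ for the biases. For strictly convex rate regions and $b/a\to0$, they showed that the biases approach the limit set of a differential equation. We remove both restrictions. Suppose that the rate sets are compact and uniformly bounded, the utility is strictly concave and continuously differentiable, and the channel is ergodic in total variation. Then the iterates approach the saddle points of the Lagrangian as $a\to0$ with $b=O(a)$. These are the optimal rates and multipliers whenever the guarantees are feasible and some multiplier lies within the cap on the biases. If the utility gradient is Lipschitz and the channel mixing coefficients satisfy $\sum_m m\beta(m)<\infty$, then $a$ and $b$ may tend to zero in any manner, even with $b/a\to\infty$. If the utility is also strongly concave, the squared throughput error and the dual gap are $O(a+b)$ on long-run average. If, in addition, the dual function grows quadratically, as it then does for polyhedral rate regions, the mean-square error of both iterates is $O(a+b)$ in every slot, up to an exponentially decaying transient. A two-user example gives a matching lower bound on the total error for all small $a$ and $b$.
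\end{abstract}

\section{Introduction}

An operator who sells a 5G network slice may promise its users a minimum throughput, and the base station scheduler has to keep this promise. We consider one cell with several user equipments (UEs). In every slot the scheduler sees the channel state and chooses a rate vector. Its aim is to maximize a concave utility of the throughputs subject to the guarantees.

Kumar and Sundaresan~\cite{KS} proposed a scheduler that weights each UE by its marginal utility plus an \emph{index-bias}. The marginal utility is evaluated at an exponentially weighted moving average (EWMA) of past rates, with step-size $a$. The bias accumulates the shortfall of the EWMA below the guarantee, with step-size $b$. In this paper we ask how $a$ and $b$ need to be related, which rate regions are allowed, and how large the resulting error is.

\subsection{Related Literature}

Gradient scheduling without guarantees was analyzed through fluid limits in \cite{AS,KW,St1}, and finite-time bounds for i.i.d.\ channels were given by Neely~\cite{Neely}. Guarantees can be enforced by token counters or virtual queues \cite{AQS,St2,Mandelli}. For such a scheme, Wei and Neely~\cite{WN} bound the utility loss and the constraint violation of time averages over i.i.d.\ channels. A token counter is driven by the rate of the current slot. The index-bias is driven by the EWMA, which adds a lag to the feedback loop and gives a different recursion.

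The closest result to ours is \cite[Theorem~1]{KS}. It assumes a compact channel state space, strictly convex mean rate regions with continuous maximizers, and a cap on the biases that exceeds the optimal multipliers. It concludes that, as $a\to0$ and $b/a\to0$, the biases stay near the limit set of an ordinary differential equation (o.d.e.). It gives no error bound, and limit cycles are not excluded there. Polyhedral rate regions are left open, and the choice $a=b$ is only simulated. A research summary by Shiv~\cite{Shiv} describes a finite-time analysis of a variant in which the biases are updated periodically.

The recent general theory of two-time-scale stochastic approximation also needs a small ratio $b/a$. For Lipschitz updates with strongly monotone mean fields and $b\le a$, Lamouri, Baudry and Gast~\cite{LBG} obtain a mean-square error of $O(a+b^2/a^2)$. Singh, Borkar and Moulines~\cite{SBM} allow a projected slow iterate, with Lipschitz updates and decreasing step-sizes whose ratio vanishes. Neither result applies directly here, because the scheduled rate is in general a discontinuous function of the weights.

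\subsection{Contributions and Outline}

We analyze the algorithm of \cite{KS} without modifying it. Throughout, the rate sets are compact and uniformly bounded, the utility is strictly concave and continuously differentiable, and the channel is ergodic in total variation.

\begin{enumerate}
\item The throughputs and biases converge to the saddle points of the Lagrangian as $a\to0$ with $b=O(a)$. None of the four conditions of \cite[Theorem~1]{KS} is needed. If the utility gradient is Lipschitz and the mixing coefficients satisfy $\sum_m m\beta(m)<\infty$, convergence holds as $(a,b)\to(0,0)$ with \emph{no relation} between $a$ and $b$ (Theorem~\ref{thm:conv}).

\item If, in addition, the utility is strongly concave, the squared throughput error and the dual gap are $O(a+b)$ on long-run average. If the dual function also grows quadratically, the mean-square error of both iterates is $O(a+b)$ in each slot after a transient (Theorem~\ref{thm:rate}). The growth condition is automatic in this setting for polyhedral rate regions (Proposition~\ref{prop:poly}).

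\item In a two UE example that meets all these assumptions, the total mean-square error is of exact order $a+b$ on long-run average, uniformly in $b/a$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algorithm. Section~\ref{sec:conv} develops the analysis and ends with the main theorems. Section~\ref{sec:ex} treats polyhedral regions and the lower bound.

\section{System Model, Notation, \& Problem Definition}
\label{sec:model}

Subscripts index slots, superscripts in parentheses index UEs, $|\cdot|$ is the Euclidean norm, and $\Delta z_k=z_{k+1}-z_k$.

\begin{description}
\item[$\Rhat$:] The box $[0,\hat r]^M$, where $M$ is the number of UEs. Its diameter is $R=\hat r\sqrt M$.

\item[$S_k$:] The channel state in slot $k\ge0$, with values in a standard Borel space and limiting law $\pi$ (see Condition~\ref{c:erg}).

\item[$\mathcal R_s$:] The nonempty compact subset of $\Rhat$ of rate vectors available in state $s$. It need not be convex. Its support function $H_s(w)=\max_{r\in\mathcal R_s}w\cdot r$ is measurable in $s$.

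\item[$\Rbar$:] The average rate region, that is, the compact convex set with support function $H(w)=\int H_s(w)\,\pi(ds)$.

\item[$U$:] The utility, strictly concave and continuously differentiable on $\Rhat$.

\item[$\tmin$:] The vector of rate guarantees, a point of $\Rhat$.

\item[$\cN$:] The box $[0,\nu_{\max}]^M$ of permitted biases, where $0<\nu_{\max}<\infty$.

\item[$x_k$:] The pair $(\theta_k,\nu_k)\in\cX:=\Rhat\times\cN$ of EWMA throughputs and biases.

\item[$\cF_k$:] The history before $S_k$ is revealed. It determines $x_0,\dots,x_k$.
\end{description}

The \emph{optimization problem} is
\begin{equation}\label{eq:problem}
\max\ U(r)\quad\text{subject to}\quad r\in\Rbar,\ \ r\ge\tmin .
\end{equation}
Its Lagrangian is $\mathcal L(r,\nu)=U(r)+\nu\cdot(r-\tmin)$. Put
\[
D(\nu)=\max_{r\in\Rbar}\mathcal L(r,\nu),\qquad D^*=\min_{\cN}D,\qquad
\cN^*=\{\nu\in\cN: D(\nu)=D^*\}.
\]
By the minimax theorem and strict concavity, the saddle points of $\mathcal L$ on $\Rbar\times\cN$ form a set $\{\theta^*\}\times\cN^*$, and $\cN^*$ is nonempty, compact and convex.

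If (\ref{eq:problem}) is feasible and has a Lagrange multiplier in $\cN$, as assumed in \cite{KS}, then $\theta^*$ solves (\ref{eq:problem}) and $\cN^*$ is the set of its multipliers in $\cN$. Our proofs do not use this assumption. In general, $\theta^*$ maximizes the penalized utility $U(r)-\nu_{\max}\sum_i(\tmin^{(i)}-r^{(i)})^+$ over $\Rbar$.

For $x=(\theta,\nu)\in\cX$ we write
\[
w=\nabla U(\theta)+\nu,\qquad p=\tmin-\theta,\qquad e=\theta-\theta^*,\qquad
\ell=\operatorname{dist}(\nu,\cN^*),\qquad Q=|e|^2+\ell^2 .
\]
A subscript $k$ on a function of $x$ means evaluation at $x_k$, and we omit it when all terms refer to the same slot. The \emph{scheduling problem} is to make the total squared error $Q_k$ small.

The letter $C$ denotes a positive constant that depends only on the model and may change from line to line. It never depends on $a$, $b$, the slot, the initial state, the tie-breaking rule, or the auxiliary parameters $\lambda,\Gamma,\eta$ introduced below.

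\section{Scheduling with Rate Guarantees}
\label{sec:alg}

\subsection{The algorithm}

Fix $a,b\in(0,1]$ and $x_0\in\cX$, and put $c=b/a$. The algorithm of \cite{KS} is
\begin{align}
r_k&\in\arg\max_{r\in\mathcal R_{S_k}}w_k\cdot r,\label{eq:r}\\
\theta_{k+1}&=\theta_k+a(r_k-\theta_k),\label{eq:theta}\\
\nu_{k+1}&=\big[\nu_k+b\,p_k\big]_0^{\nu_{\max}}.\label{eq:nu}
\end{align}
Ties may be broken by any measurable nonanticipating rule. Note that $|\Delta\theta_k|=|\Delta p_k|\le aR$.

Split $p_k=v_k+n_k$, where $v_k=\Delta\nu_k/b$ is the part that survives the projection. Each coordinate of $v_k$ is the same coordinate of $p_k$ times a number in $[0,1]$. Hence $|v_k|,|n_k|\le|p_k|\le R$, and
\begin{equation}\label{eq:proj}
v_k\cdot p_k\ge0,\qquad v_k\cdot n_k\ge0,\qquad
n_k\cdot(\nu_{k+1}-\nu')\ge0\quad\text{for all }\nu'\in\cN .
\end{equation}
The last inequality is the usual characterization of a projection.

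\subsection{A gap function}

Define
\begin{align*}
B(\theta,\theta')&=U(\theta')+\nabla U(\theta')\cdot(\theta-\theta')-U(\theta),\qquad B^*=B(\theta,\theta^*),\\
\sigma(\nu)&=\mathcal L(\theta^*,\nu)-D^*,\\
\Lambda(x)&=H(w)+U(\theta)-\nabla U(\theta)\cdot\theta-\nu\cdot\tmin-D^* .
\end{align*}
The Bregman divergence $B(\theta,\theta')$ is positive unless $\theta=\theta'$. The affine function $\sigma$ is nonnegative on $\cN$ and zero on $\cN^*$. Therefore
\begin{equation}\label{eq:slack}
(\nu-\nu')\cdot p=-\sigma(\nu)-(\nu-\nu')\cdot e\qquad\text{for }\nu'\in\cN^*.
\end{equation}

\begin{lemma}\label{lem:gap}
The function $\Lambda$ is a sum of three nonnegative terms,
\begin{equation}\label{eq:three}
\Lambda=\big[H(w)-w\cdot\theta^*\big]+B(\theta^*,\theta)+\sigma(\nu),
\end{equation}
and $\min_\theta\Lambda(\theta,\nu)=D(\nu)-D^*$. It vanishes exactly on $\{\theta^*\}\times\cN^*$. For each $\eta>0$ there is $\Gamma\ge1$ such that
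\begin{equation}\label{eq:growth}
Q\le\Gamma\Lambda+\eta\qquad\text{on }\cX .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Identity (\ref{eq:three}) follows by expanding the definitions, and its first term is nonnegative because $\theta^*\in\Rbar$. Replacing $U$ by its tangent at $\theta$ in the definition of $D$ gives $D(\nu)-D^*\le\Lambda(\theta,\nu)$. By first-order optimality, equality holds when $\theta$ maximizes $\mathcal L(\cdot,\nu)$ over $\Rbar$. These two facts identify the zero set. Finally, the continuous function $\Lambda$ is bounded away from zero on the compact set $\{Q\ge\eta\}$, which gives (\ref{eq:growth}).
\end{IEEEproof}

\section{Convergence Analysis}
\label{sec:conv}

Section~\ref{sec:outline} gives the intuition and is not used in the proofs. The rigorous argument starts in Section~\ref{sec:oneslot} and leads to the theorems of Section~\ref{sec:main}.

\subsection{Outline of the convergence analysis}
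\label{sec:outline}

Suppose that $H$ and $U$ are smooth, and ignore the noise and the projection. With $1/a$ slots as the unit of time, the dynamics are $\dot\theta=\nabla H(w)-\theta$ and $\dot\nu=cp$. Then
\[
\frac{d}{dt}\Big(\Lambda+\frac c2|p|^2\Big)=\dot\theta\cdot\nabla^2U(\theta)\dot\theta-c|p|^2\le0
\]
for \emph{every} $c>0$. This is an energy balance of the kind known for inertial dynamics with Hessian-driven damping~\cite{AABR}, and it suggests that $b\ll a$ is unnecessary.

There are three obstacles to a proof. First, when $H$ has corners, the weights can cross them in every slot, and the discretization error in $\Lambda$ is as large as its drift. We therefore compare the current state with an exponentially weighted mixture of past states. This idea comes from the multipliers of Zames and Falb~\cite{ZF}; past iterates also serve as comparators in \cite{SZ}. Second, the projection makes the velocity $v_k$ jump. We absorb the jumps in an extra nonnegative term built from the past vectors $n_j$. Third, when $b\gg a$, channel memory appears to cause an error of order $b$ where order $a$ is needed. We overcome this by showing that the biases can be forecast accurately, even though they move quickly.

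The resulting energy is combined with a function anchored at the saddle points, modelled on the Lyapunov functions used for the greedy primal-dual algorithm \cite{St2,WN}.

\subsection{The drift over one slot}
\label{sec:oneslot}

Put $\beta(0)=1$ and, for $m\ge1$,
\[
\beta(m)=\sup_{j\ge0,\ k\ge j+m}\E\big\|\Prob(S_k\in\cdot\mid\cF_j)-\pi\big\|_{\rm TV}.
\]

\begin{condition}[Ergodicity; assumed from now on]\label{c:erg}
$\beta(m)\to0$ as $m\to\infty$. \hfill$\Box$
\end{condition}

The channel need not be Markov. The condition holds, for any initial law, for a Markov chain with kernel $\mathsf P$ such that $t_m(s):=\|\mathsf P^m(s,\cdot)-\pi\|_{\rm TV}\to0$ for all $s$. Indeed, $\beta(m)\le\sup_j\E t_m(S_j)$. Each term tends to zero, and the bound $\E t_m(S_j)\le\int t_m\,d\pi+\E t_j(S_0)$ makes the convergence uniform in $j$. Periodic chains are not covered.

Let $\omega(a)$ be the maximum of $|\nabla U(\theta)-\nabla U(\theta')|$ over $\theta,\theta'\in\Rhat$ with $|\theta-\theta'|\le aR$. Define
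\begin{equation}\label{eq:eps}
\varepsilon=\min_{1\le m\le1/a}\Big\{\beta(m)+\big(a+\omega(a)\big)\sum_{i=0}^{m-1}(i+1)\beta(i)\Big\},
\qquad \delta=(1+c)\,\varepsilon .
\end{equation}
Then $\varepsilon\ge a+\omega(a)$ and $\delta\ge a+b$. Also $\varepsilon\to0$ as $a\to0$, so $\delta\to0$ whenever $a\to0$ and $b=O(a)$.

\begin{condition}[Smoothness and mixing]\label{c:mix}
$\nabla U$ is Lipschitz on $\Rhat$, and $\sum_m m\beta(m)<\infty$. \hfill$\Box$
\end{condition}

The mixing requirement holds for i.i.d.\ channels and for finite irreducible aperiodic chains. Under Condition~\ref{c:mix}, the choice $m=\lfloor1/a\rfloor$ gives $\varepsilon\le Ca$, and so
\begin{equation}\label{eq:deltaab}
\delta\le C(a+b).
\end{equation}

Write $F_k=H_{S_k}-H$ and $k_0=\lceil1/a\rceil$, and let $\Pi^*$ be the projection onto $\cN^*$. The channel enters the upper bounds only through the next lemma, which is proved in the Appendix.

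\begin{lemma}\label{lem:noise}
Let $k\ge k_0$. Then $|\E F_k(w_j)|\le C\varepsilon$ for $0\le j\le k$, and the same bound holds for the weight vector of any $\cF_0$-measurable point of $\cX$. For $0<\lambda\le1+c$,
\[
\big|\E F_k\big(\nabla U(\theta^*)+\Pi^*(\nu_k-\lambda e_k)\big)\big|\le C\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:basic}
For $x'=(\theta',\nu')\in\cX$, put $w'=\nabla U(\theta')+\nu'$ and $\zeta_k(x')=R\omega(a)+F_k(w')-F_k(w_k)$. On every sample path,
\begin{multline}\label{eq:basic}
B(\theta_{k+1},\theta')-B(\theta_k,\theta')+(\nu_k-\nu')\cdot\Delta p_k\\
\le-a\big[B(\theta_k,\theta')+(\nu_k-\nu')\cdot p_k+\Lambda_k-\Lambda(x')\big]+a\zeta_k(x').
\end{multline}
\end{lemma}

\begin{IEEEproof}
The left side equals $B(\theta_{k+1},\theta_k)-a(w_k-w')\cdot(r_k-\theta_k)$, and $B(\theta_{k+1},\theta_k)\le aR\omega(a)$. By (\ref{eq:r}), $(w_k-w')\cdot r_k\ge H_{S_k}(w_k)-H_{S_k}(w')$. Finally, expanding the definitions shows that the bracket in (\ref{eq:basic}) equals $H(w_k)-H(w')-(w_k-w')\cdot\theta_k$.
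\end{IEEEproof}

We first take a saddle point as the comparator $x'$. For $\lambda>0$ let
\[
A^\lambda(x)=B^*+\min_{\nu'\in\cN^*}\Big\{(\nu-\nu')\cdot p+\frac{|\nu-\nu'|^2}{2\lambda}\Big\}.
\]
By (\ref{eq:slack}), the minimizer is $\nu^\lambda=\Pi^*(\nu-\lambda e)$. Since $\Pi^*$ is nonexpansive, $|\nu-\nu^\lambda|\le\ell+\lambda|e|$.

\begin{lemma}\label{lem:anchor}
For $c\le\lambda\le1+c$ and $k\ge k_0$,
\begin{equation}\label{eq:anchor}
\E\Delta A^\lambda\le-a\,\E\Big[\Lambda+B^*+\Big(1-\frac c\lambda\Big)(\nu-\nu^\lambda)\cdot p-c\,v\cdot p\Big]+Ca\delta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Use $\nu'=\nu_k^\lambda$ as a trial point in $A^\lambda_{k+1}$. We have
\begin{align*}
(\nu_{k+1}-\nu')\cdot p_{k+1}-(\nu_k-\nu')\cdot p_k&\le(\nu_k-\nu')\cdot\Delta p_k+b\,v_k\cdot p_k+abR^2,\\
|\nu_{k+1}-\nu'|^2-|\nu_k-\nu'|^2&\le2b(\nu_k-\nu')\cdot p_k+b^2R^2,
\end{align*}
where the second line uses nonexpansiveness of the projection in (\ref{eq:nu}). Divide that line by $2\lambda$, and note that $b^2/\lambda\le ab\le a\delta$. Now apply (\ref{eq:basic}) with $x'=(\theta^*,\nu')$. Here $\Lambda(x')=0$, and $\E\zeta_k(x')\le C\delta$ by Lemma~\ref{lem:noise}.
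\end{IEEEproof}

The term $c\,v\cdot p$ in (\ref{eq:anchor}) has the wrong sign; it is the cost of the EWMA lag. We remove it in one way for small $c$ and in another for the remaining $c$. In both cases, $(\Gamma,\eta)$ is any pair with $\Gamma\ge1$ and $\eta\ge0$ for which (\ref{eq:growth}) holds.

\subsection{Slow index-bias updates}

Let $\eta_\lambda=\max_{\theta\in\Rhat}(8\lambda|e|^2-B^*)$, so that $0\le\eta_\lambda\le8\lambda R^2$. Put
\[
Y^\lambda=A^\lambda+(1+c/\lambda)\,\sigma,\qquad
\Xi_k=\exp\big(-bk/(8\Gamma)\big)+\Gamma(\delta+\eta_c)+\eta .
\]

\begin{lemma}\label{lem:slow}
Let $c\le\lambda\le1$ and $k\ge k_0$. Then $|Y^c|\le C/c$, and
\begin{gather}
\E\Delta Y^c\le-a\,\E[\Lambda+B^*/2]+Ca(\delta+\eta_c),\label{eq:slowdrift}\\
\E\ell_k^2\le C\,\Xi_k,\qquad \E B_k^*\le C(\Xi_k/\lambda+\eta_\lambda).\label{eq:slowlast}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $\tau=1+c/\lambda\in(1,2]$, and write $v^{(i)}=t_ip^{(i)}$ with $t_i\in[0,1]$. Since $\Delta\sigma=-b\,v\cdot(p+e)$,
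\[
b\,v\cdot p+\tau\Delta\sigma
=b\sum_it_i\big[-(\tau-1)(p^{(i)})^2-\tau p^{(i)}e^{(i)}\big]
\le\frac{b\tau^2|e|^2}{4(\tau-1)}\le a\lambda|e|^2 .
\]
Together with (\ref{eq:anchor}), this gives
\begin{equation}\label{eq:Ydrift}
\E\Delta Y^\lambda\le-a\,\E\Big[\Lambda+B^*-\lambda|e|^2+\Big(1-\frac c\lambda\Big)(\nu-\nu^\lambda)\cdot p\Big]+Ca\delta .
\end{equation}
Put $Z=\ell^2+c\sigma$. From (\ref{eq:slack}), the bound $|(\nu-\nu')\cdot e|\le|\nu-\nu'|^2/(4\lambda)+\lambda|e|^2$, and $\lambda|e|^2\le(B^*+\eta_\lambda)/8$, we obtain
\begin{equation}\label{eq:Ybounds}
\frac Z{4\lambda}+\frac{B^*}2-\eta_\lambda\le Y^\lambda\le\frac Z\lambda+2B^*+\eta_\lambda .
\end{equation}
In particular, $|Y^\lambda|\le C/\lambda$.

First take $\lambda=c$. Then (\ref{eq:Ydrift}) gives (\ref{eq:slowdrift}). By (\ref{eq:growth}), (\ref{eq:Ybounds}) and $\sigma\le\Lambda$, we have $cY^c\le4\Gamma(\Lambda+B^*/2)+\eta+\eta_c$. Hence
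\[
\E[cY^c_{k+1}]\le\Big(1-\frac b{4\Gamma}\Big)\E[cY_k^c]+Cb\Big(\delta+\eta_c+\frac\eta\Gamma\Big).
\]
Iterate from $k_0$, noting that $bk_0\le2$. The lower bound in (\ref{eq:Ybounds}) then gives $\E Z_k\le C\,\Xi_k$, and with it the first part of (\ref{eq:slowlast}).

For general $\lambda$, (\ref{eq:slack}) gives
\[
\Big(1-\frac c\lambda\Big)(\nu-\nu^\lambda)\cdot p\ge-\sigma-(\ell+\lambda|e|)|e|\ge-\Lambda-\frac Z\lambda-2\lambda|e|^2 .
\]
So the bracket in (\ref{eq:Ydrift}) is at least $B^*/2-\eta_\lambda-Z/\lambda$. By (\ref{eq:Ybounds}) and the bound on $\E Z_k$,
\[
\E Y_{k+1}^\lambda\le(1-a/4)\,\E Y^\lambda_k+Ca(\Xi_k/\lambda+\eta_\lambda).
\]
The decay rate $b/(8\Gamma)$ in $\Xi_k$ is at most $a/8$. Iterating therefore gives $\E Y_k^\lambda\le C(\Xi_k/\lambda+\eta_\lambda)$, and (\ref{eq:Ybounds}) completes the proof.
\end{IEEEproof}

\subsection{Comparable or faster index-bias updates}

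The next lemma holds in general, and is sharper under the following condition.

\begin{condition}[Strong concavity]\label{c:strong}
There is $\mu>0$ such that $B(\theta,\theta')\ge\frac\mu2|\theta-\theta'|^2$ on $\Rhat$. \hfill$\Box$
\end{condition}

\begin{lemma}\label{lem:fast}
Fix $c_0>0$, on which $C$ may now depend. Let $\delta'=\delta$ if Condition~\ref{c:strong} holds, and $\delta'=\sqrt\delta$ otherwise. If $c\ge c_0$ and $\delta$ is small enough, there is a process $W_k$ such that, for $k\ge k_0$,
\begin{gather}
B^*_k\le W_k\le C(1+c),\qquad \ell_k^2\le8\Gamma W_k+2\eta,\label{eq:Wbounds}\\
\E\Delta W_k\le-\tfrac a2\,\E[\Lambda_k+c\,v_k\cdot p_k]+Ca\delta',\label{eq:Wdrift}\\
\E W_k\le C\big[(1+c)\exp\big(-ak/(C\Gamma)\big)+\Gamma\delta'+\eta\big].\label{eq:Wlast}
\end{gather}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: averages over the past.}
Let $\kappa=(1+c)(4+16/\mu)$ under Condition~\ref{c:strong}, and $\kappa=(1+c)/\sqrt\delta$ otherwise. For small $\delta$ we have $\kappa\ge4(1+c)$, $\kappa a\le1$ and $\kappa\varepsilon\le C\delta'$. Put $\rho=\kappa a/(1+\kappa a)$. Then
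\[
\kappa a(1-\rho)=\rho,\qquad 2a\le\kappa a/2\le\rho\le\min\{\kappa a,1/2\}.
\]
Introduce a fictitious slot $-1$, with $x_{-1}=(\tmin,\nu_0)$ and $p_{-1}=v_{-1}=n_{-1}=0$. For any sequence $z$, define $\tilde z_0=z_{-1}$ and $\Delta\tilde z_k=\rho(z_k-\tilde z_k)$. Thus $\tilde z_k=\sum_{j<k}q_{k,j}z_j$, with the probability weights $q_{k,-1}=(1-\rho)^k$ and $q_{k,j}=\rho(1-\rho)^{k-1-j}$ for $0\le j<k$. Put
\begin{gather*}
u=\tilde v,\qquad d=p-\tilde p=\tilde\theta-\theta,\qquad f=n-\tilde n,\\
\bar B_k=\sum_{j<k}q_{k,j}B(\theta_k,\theta_j),\qquad
J_k=\sum_{j<k}q_{k,j}\,n_j\cdot(\nu_{j+1}-\nu_k).
\end{gather*}
Then $J_k\ge0$ by (\ref{eq:proj}). Moreover,
\begin{equation}\label{eq:filter}
v-u=d-f,\qquad \Delta u=\rho(d-f),\qquad \Delta d=\Delta p-\rho d,\qquad \nu-\tilde\nu=\frac b\rho\,u,
\end{equation}
where the last identity follows by induction. For $k\ge k_0$,
\begin{equation}\label{eq:displ}
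|d_k|\le\sum_{j<k}q_{k,j}|\theta_k-\theta_j|\le R\Big(\frac a\rho+(1-\rho)^k\Big)
\le R\Big(\frac2\kappa+\exp(-\kappa/2)\Big)\le\frac{3R}\kappa .
\end{equation}

\emph{Step 2: the energy.}
Let $\chi=0$ under Condition~\ref{c:strong}, and $\chi=72R^2c/\kappa^2$ otherwise. In both cases $\rho\chi\le Ca\delta'$. Define
\[
P=\kappa(\bar B+J)+\chi,\qquad K=P+c|u|^2,\qquad
V=\tilde\Lambda+P+c\big(u\cdot d+\tfrac12|u|^2\big).
\]
For $k\ge k_0$ we have
\begin{equation}\label{eq:Pd}
P\ge8c|d|^2 .
\end{equation}
Under Condition~\ref{c:strong} this holds because $\bar B\ge\frac\mu2|d|^2$, by Jensen's inequality. Otherwise it follows from (\ref{eq:displ}). Since $|u\cdot d|\le|u|^2/4+|d|^2$, we deduce that
\begin{equation}\label{eq:Vbounds}
\tilde\Lambda+K/4\le V\le\tilde\Lambda+2K .
\end{equation}
Also $\kappa\bar B\le C$, by (\ref{eq:displ}) and $B(\theta,\theta')\le C|\theta-\theta'|$, and $\kappa J\le\kappa bR^2/\rho\le2cR^2$. Hence $K\le C(1+c)$.

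\emph{Step 3: the drift of the energy.}
Apply (\ref{eq:basic}) with $x'=x_j$, and average over $-1\le j\le k$ with the weights $q_{k+1,j}$. These equal $(1-\rho)q_{k,j}$ for $j<k$. Writing $\bar\zeta$ for the average of the $\zeta_k(x_j)$, we get
\[
\bar B_{k+1}-(1-\rho)\bar B_k+(1-\rho)\frac b\rho\,u\cdot\Delta p
\le-a(1-\rho)\Big[\bar B_k+\frac b\rho\,u\cdot p+\Lambda-\tilde\Lambda\Big]+a\bar\zeta .
\]
By Lemma~\ref{lem:noise}, $\E\bar\zeta\le C\varepsilon$. Drop the term $\bar B_k\ge0$ from the bracket and multiply by $\kappa$:
\begin{equation}\label{eq:E1}
\kappa\Delta\bar B+\Delta\tilde\Lambda+c\,u\cdot\Delta p\le-\rho\kappa\bar B-b\,u\cdot p+\kappa a\bar\zeta .
\end{equation}
Next, $J_{k+1}=(1-\rho)(J_k-b\,\tilde n_k\cdot v_k)$, that is,
\begin{equation}\label{eq:E2}
\kappa\Delta J=-\rho\kappa J-c\rho\,\tilde n\cdot v .
\end{equation}
Finally, expanding by means of (\ref{eq:filter}) and then substituting $u=v-d+f$ in the term $u\cdot f$,
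\begin{align}
\Delta\big(u\cdot d+\tfrac12|u|^2\big)
&=u\cdot\Delta p-\rho\,u\cdot f+\rho(d-f)\cdot\big((1-\rho)d+\Delta p\big)+\tfrac{\rho^2}2|d-f|^2\nonumber\\
&=u\cdot\Delta p-\rho\,v\cdot f+\rho\big(1-\tfrac\rho2\big)\big(|d|^2-|f|^2\big)+\rho(d-f)\cdot\Delta p .\label{eq:E3}
\end{align}
Add (\ref{eq:E1}), (\ref{eq:E2}) and $c$ times (\ref{eq:E3}). Use $f+\tilde n=n$ and $(d-f)\cdot\Delta p\le\frac14|d|^2+\frac14|f|^2+2a^2R^2$. With $\xi=\kappa a\bar\zeta+\rho\chi+abR^2$, the result is
\begin{align}
\Delta V&\le-\rho P+c\rho\big(\tfrac54|d|^2-\tfrac12|f|^2-v\cdot n\big)-b\,u\cdot p+\xi\nonumber\\
&\le-\tfrac\rho2\big[P+c\big(|d|^2+|f|^2+2v\cdot n\big)\big]-b\,u\cdot p+\xi\nonumber\\
&\le-aP-b\big(|d|^2+|f|^2+2v\cdot n+u\cdot p\big)+\xi .\label{eq:V1}
\end{align}
The second line uses (\ref{eq:Pd}), and the third uses $\rho\ge2a$. Note that $\E\xi\le Ca\delta'$.

It remains to bound $u\cdot p=u\cdot v+u\cdot n$ from below. By (\ref{eq:filter}),
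\[
u\cdot v=\tfrac12\big(|u|^2+|v|^2-|d-f|^2\big)\ge\tfrac12\big(|u|^2+v\cdot p-v\cdot n\big)-|d|^2-|f|^2 .
\]
Taking $\nu'=\tilde\nu_k$ in (\ref{eq:proj}) gives $n\cdot(v+u/\rho)\ge0$, so $u\cdot n\ge-\rho\,v\cdot n\ge-v\cdot n$. Inserting both bounds into (\ref{eq:V1}),
\begin{equation}\label{eq:Vdrift}
\E\Delta V\le-\tfrac a2\,\E[K+c\,v\cdot p]+Ca\delta' .
\end{equation}

\emph{Step 4: adding the anchor.}
Let $W=A^c+8V+\frac a{2\rho}\tilde\Lambda$. The last term has increment $\frac a2(\Lambda-\tilde\Lambda)$. By (\ref{eq:anchor}) with $\lambda=c$ and (\ref{eq:Vdrift}),
\begin{equation}\label{eq:Wfull}
\E\Delta W\le-\tfrac a2\,\E\big[\Lambda+\tilde\Lambda+B^*+K+c\,v\cdot p\big]+Ca\delta',
\end{equation}
which implies (\ref{eq:Wdrift}).

For $\nu'\in\cN$, (\ref{eq:proj}) gives $(\nu_k-\nu')\cdot\tilde n_k=\sum_{j<k}q_{k,j}\,n_j\cdot(\nu_{j+1}-\nu')-J_k\ge-J_k$. Since $p=u+d+\tilde n$, completing the square in $A^c$ yields
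\[
A^c\ge B^*-J-\tfrac c2|u+d|^2\ge B^*-K,
\]
where we used $J\le P/4$ and (\ref{eq:Pd}). In the other direction, the trial point $\nu'=\Pi^*\nu$ and (\ref{eq:slack}) give $A^c\le B^*+\ell|e|+\ell^2/(2c)\le B^*+CQ$. With (\ref{eq:Vbounds}), we conclude that
\begin{equation}\label{eq:Wsand}
\tilde\Lambda+B^*+K\le W\le C\big(\tilde\Lambda+B^*+K+Q\big).
\end{equation}
This proves the first part of (\ref{eq:Wbounds}). For the second, use convexity of $\operatorname{dist}(\cdot,\cN^*)^2$, (\ref{eq:growth}), and $(b/\rho)^2\le4c^2/\kappa^2\le4c$:
\[
\ell^2\le2\operatorname{dist}(\tilde\nu,\cN^*)^2+2(b/\rho)^2|u|^2\le2\Gamma\tilde\Lambda+2\eta+8K\le8\Gamma W+2\eta .
\]
Finally, (\ref{eq:growth}), (\ref{eq:Wfull}) and (\ref{eq:Wsand}) give $\E W_{k+1}\le(1-a/(C\Gamma))\E W_k+Ca(\delta'+\eta/\Gamma)$. Iterating from $k_0\le2/a$ proves (\ref{eq:Wlast}).
\end{IEEEproof}

\subsection{Main results on convergence with rate guarantees}
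\label{sec:main}

Write $\alpha=\min\{a,b\}$.

\begin{theorem}\label{thm:conv}
Assume Condition~\ref{c:erg}. Let $(a,b)$ vary along a sequence for which $\delta\to0$, with $\delta$ as in (\ref{eq:eps}). This is so in either of the following cases:
\begin{itemize}
\item[(a)] $a\to0$ and $b=O(a)$;
\item[(b)] Condition~\ref{c:mix} holds and $(a,b)\to(0,0)$ in any manner.
\end{itemize}
Let the slot $k$ vary so that $\alpha k/\log(2+b/a)\to\infty$. Then, for any initial states and tie-breaking rules,
\begin{equation}\label{eq:conv}
\sup_{j\ge k}\E\big[|\theta_j-\theta^*|^2+\operatorname{dist}(\nu_j,\cN^*)^2\big]\to0 .
\end{equation}
Moreover, there are numbers $T\to\infty$ such that, for every $\eta>0$,
\begin{equation}\label{eq:window}
\Prob\Big(\max_{k\le j\le k+T/b}\operatorname{dist}(\nu_j,\cN^*)>\eta\Big)
+\Prob\Big(\max_{k\le j\le k+T/a}|\theta_j-\theta^*|>\eta\Big)\to0 .
\end{equation}
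\end{theorem}

\begin{IEEEproof}
Cases (a) and (b) were checked in Section~\ref{sec:oneslot}. Any later choice of slots also satisfies the hypothesis on $k$, so for (\ref{eq:conv}) it suffices to show that $\E Q_k\to0$. Eventually $k\ge k_0$. By passing to subsequences, we may assume that either $c\to0$ or $c\ge c_0$ for some $c_0>0$. Fix $\eta>0$, and take $\Gamma$ from Lemma~\ref{lem:gap}.

If $c\to0$, then $\eta_c\to0$ and $\limsup\Xi_k\le\eta$. For fixed $\lambda\in(0,1]$, (\ref{eq:slowlast}) gives $\limsup\E\ell_k^2\le C\eta$ and $\limsup\E B_k^*\le C(\eta/\lambda+\lambda)$. Let $\eta\to0$ and then $\lambda\to0$.

If $c\ge c_0$, then (\ref{eq:Wlast}) gives $\limsup\E W_k\le C\eta$. The process $W$ does not depend on $(\Gamma,\eta)$, so $\E W_k\to0$. Now (\ref{eq:Wbounds}) gives $\E B_k^*\to0$, and $\limsup\E\ell_k^2\le2\eta$ for every $\eta>0$.

In both cases $\E[\ell_k^2+B_k^*]\to0$. Since $B^*$ is continuous on the compact set $\Rhat$ and vanishes only at $\theta^*$, also $\E|e_k|^2\to0$. This proves (\ref{eq:conv}).

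Let $\bar Q$ be the supremum in (\ref{eq:conv}), and take $T=(\bar Q+\delta)^{-1/2}$. The distance $\ell_j$ changes by at most $bR$ per slot. If it exceeds $\eta$ somewhere in the window, it therefore exceeds $\eta/2$ at a point of the grid that starts at $k$ and has spacing $\lceil\eta/(2bR)\rceil$. The window contains at most $1+2RT/\eta$ grid points. By Markov's inequality, the first probability in (\ref{eq:window}) is at most $4(1+2RT/\eta)\bar Q/\eta^2$, which tends to zero. The second is bounded in the same way, with $a$ in place of $b$.
\end{IEEEproof}

For the sharp error bound in an individual slot we use one more condition.

\begin{condition}[Quadratic dual growth]\label{c:qg}
$\operatorname{dist}(\nu,\cN^*)^2\le C\,(D(\nu)-D^*)$ on $\cN$. \hfill$\Box$
\end{condition}

\begin{theorem}\label{thm:rate}
Assume Conditions~\ref{c:erg}--\ref{c:strong}. There are $a_0>0$ and $C<\infty$ such that the following hold for all $a,b\in(0,a_0]$, all initial states, and all tie-breaking rules.
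\begin{itemize}
\item[(i)] For all integers $j\ge0$ and $T\ge1$,
\[
\frac1T\sum_{k=j}^{j+T-1}\E\big[|\theta_k-\theta^*|^2+D(\nu_k)-D^*\big]\le C\Big(a+b+\frac{1+b/a}{\alpha T}\Big).
\]
\item[(ii)] If Condition~\ref{c:qg} also holds, then for all $k\ge0$,
\[
\E\big[|\theta_k-\theta^*|^2+\operatorname{dist}(\nu_k,\cN^*)^2\big]\le C(a+b)+C(1+b/a)\exp(-\alpha k/C).
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By (\ref{eq:deltaab}), $\delta\le C(a+b)$, which is small when $a_0$ is small. Take $c_0=\lambda=\min\{1,\mu/16\}$. Use Lemma~\ref{lem:slow} when $c\le c_0$, in which case $\eta_c=\eta_\lambda=0$. Use Lemma~\ref{lem:fast} otherwise.

For (i), Lemma~\ref{lem:gap} and Condition~\ref{c:strong} give $|e|^2+D(\nu)-D^*\le C\Lambda$. Sum (\ref{eq:slowdrift}) or (\ref{eq:Wdrift}) over the slots $k\ge k_0$ of the window, and divide by $aT$. The boundary terms contribute at most $C/(bT)$ or $C(1+c)/(aT)$, respectively. The slots before $k_0$ contribute at most $C/(aT)$, because $\Lambda$ is bounded.

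For (ii), Condition~\ref{c:qg} now gives $Q\le C\Lambda$. So (\ref{eq:growth}) holds with $\eta=0$ and a fixed $\Gamma$. For $k\ge k_0$ the claim follows from (\ref{eq:slowlast}), or from (\ref{eq:Wbounds}) and (\ref{eq:Wlast}), together with $|e|^2\le2B^*/\mu$. For $k<k_0$ it holds because $\alpha k\le1$ and $Q$ is bounded.
\end{IEEEproof}

The utility $\sum_i\ln(1+r^{(i)})$ simulated in \cite{KS} is strongly concave with a Lipschitz gradient. In the setting of part (ii), the choice $b=a$ reaches a mean-square error of $O(a)$ within $O(a^{-1}\log(1/a))$ slots. A bound of the form $O(a+b^2/a^2)$ would certify this accuracy only for $b=O(a^{3/2})$, when the biases need at least of the order of $a^{-3/2}$ slots to travel a fixed distance.

\subsection{The limiting o.d.e.\ and the optimum solution}

Let $\theta_\infty(\nu)$ maximize $\mathcal L(\cdot,\nu)$ over $\Rbar$. The limit set $L$ in \cite[Theorem~1]{KS} is that of the o.d.e.\ $\dot\nu=\tmin-\theta_\infty(\nu)$, projected on $\cN$. Since $\nabla D(\nu)=\theta_\infty(\nu)-\tmin$, this is the projected gradient flow of the convex function $D$, and the classical argument for such flows applies. For each $\nu'\in\cN^*$,
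\[
\frac d{dt}\,\frac12|\nu(t)-\nu'|^2\le-\big(D(\nu(t))-D^*\big)\qquad\text{for almost all }t.
\]
So every trajectory has a limit point in $\cN^*$. Its distance to that point is nonincreasing, and hence it converges. Every point of $\cN^*$ is a rest point. Thus $L=\cN^*$, and there are no limit cycles. For channels that satisfy Condition~\ref{c:erg}, the conclusion of \cite[Theorem~1]{KS} is therefore the first half of (\ref{eq:window}) in the special case $b/a\to0$.

\section{Examples}
\label{sec:ex}

\subsection{Polyhedral average rate region}

With finitely many channel states and finitely many transmission options in each, $\Rbar$ is a polytope. This is the case left open in \cite{KS}. Theorems~\ref{thm:conv} and~\ref{thm:rate}(i) place no restriction on the shape of $\Rbar$. The next result shows that Theorem~\ref{thm:rate}(ii) applies as well, even if the multiplier is not unique.

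\begin{proposition}\label{prop:poly}
If $\Rbar$ is a polytope and $U$ is strongly concave with a Lipschitz gradient, then Condition~\ref{c:qg} holds.
\end{proposition}

\begin{IEEEproof}
The function $\Lambda(\theta^*,\cdot)$ is a maximum of finitely many affine functions, and $\cN^*=\{\nu\in\cN:\Lambda(\theta^*,\nu)\le0\}$. Hoffman's theorem~\cite{Hoffman} states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Hence $\ell\le C\Lambda(\theta^*,\nu)$ on $\cN$. Now $\Lambda$ is bounded and Lipschitz in $\theta$, and $|e|^2\le2\Lambda/\mu$ by (\ref{eq:three}). So $\ell\le C(\Lambda+|e|)\le C\sqrt\Lambda$ on $\cX$. Square, minimize over $\theta$, and apply Lemma~\ref{lem:gap}.
\end{IEEEproof}

\subsection{Two UEs: the order $a+b$ is sharp}
\label{sec:two}

Consider two UEs, numbered $0$ and $1$. Let the $S_k$ be i.i.d.\ and uniform on $[0,2]$, and let $\mathcal R_s$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(0,s)$. Take
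\[
U(r)=\ln(1+r^{(0)})+\ln(1+r^{(1)}),\qquad \tmin=(0,3/4),\qquad \hat r=2,\qquad \nu_{\max}=1 .
\]

\begin{theorem}\label{thm:lower}
This example satisfies Conditions~\ref{c:erg}--\ref{c:qg}, with $\theta^*=(1/2,3/4)$ and the unique multiplier $\nu^*=(0,2/21)$. There are $a_0>0$ and $C<\infty$ such that, for all $a,b\in(0,a_0]$ and every initial state with $\nu_0^{(0)}=0$,
\[
\liminf_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\big[|\theta_k-\theta^*|^2+|\nu_k-\nu^*|^2\big]\ge\frac{a+b}C .
\]
\end{theorem}

The proof is in the Appendix. Thus the term $a+b$ in either part of Theorem~\ref{thm:rate} cannot be improved, whatever the ratio $b/a$. The lower bound concerns the sum of the two errors, and we do not claim it for each error separately.

\section{Conclusion}

Over channels that are ergodic in total variation, the index-bias scheduler converges without a slow bias time-scale and without a strictly convex rate region. With a smooth utility and sufficient mixing, it is enough that both step-sizes be small. For strongly concave utilities the long-run error is then $O(a+b)$, and this order is attained. An operator whose averaging weight $a$ is prescribed can thus raise $b$ to the order of $a$, which speeds up adaptation, without changing the order of this bound. We have not determined whether the bound of Theorem~\ref{thm:rate}(i) holds slot by slot in the absence of dual growth.

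\section*{Appendix}

\subsection*{Averaging the channel: proof of Lemma~\ref{lem:noise}}

Let $\phi(x)$ be either $\nabla U(\theta)+\nu$ or $\nabla U(\theta^*)+\Pi^*(\nu-\lambda e)$. Both maps are bounded by $C$. Fix $0\le j\le k$.

For $0\le h\le k$, define an $\cF_h$-measurable forecast $\hat x_h$ of $x_j$ as follows. If $h\ge j$, let $\hat x_h=x_j$. If $h<j$, freeze the throughput at $\theta_h$ and run (\ref{eq:nu}) from $\nu_h$ until slot $j$; then $\hat x_h$ consists of $\theta_h$ and the resulting bias.

For $1\le h\le j$, the bias paths that define $\hat x_{h-1}$ and $\hat x_h$ both equal $\nu_h$ in slot $h$, and their frozen throughputs differ by at most $aR$. The projection is nonexpansive, so the final biases differ by at most $(j-h)abR$. For $h>j$ the two forecasts agree. Hence, for $0\le i<k$,
\[
|\phi(\hat x_{k-i})-\phi(\hat x_{k-i-1})|\le C\gamma\,(i+1)\big(a+\omega(a)\big),
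\]
where $\gamma=1$ for the first map and $\gamma=1+c$ for the second.

Let $m\le1/a\le k$ attain the minimum in (\ref{eq:eps}), and write
\[
F_k(\phi(x_j))=F_k(\phi(\hat x_{k-m}))+\sum_{i=0}^{m-1}\big[F_k(\phi(\hat x_{k-i}))-F_k(\phi(\hat x_{k-i-1}))\big].
\]
If $G$ is an $\cF_{k-i}$-measurable random function of the channel state, with zero $\pi$-mean and bounded by a constant $G_0$, then $|\E G(S_k)|\le2G_0\beta(i)$. Every term above has this form, because $H_s(w)-H(w)$ has zero $\pi$-mean. As this function is $2R$-Lipschitz in $w$ and vanishes at $w=0$,
\[
|\E F_k(\phi(x_j))|\le C\beta(m)+C\gamma\big(a+\omega(a)\big)\sum_{i=0}^{m-1}(i+1)\beta(i)\le C\gamma\varepsilon .
\]
For an $\cF_0$-measurable point, only the term $C\beta(m)$ is needed. \hfill$\blacksquare$

\subsection*{The two UE example: proof of Theorem~\ref{thm:lower}}

\emph{The optimum.}
Conditions~\ref{c:erg}--\ref{c:strong} clearly hold. The weights lie in $[1/3,2]^2$. Put $t=\min\{2,w^{(0)}/w^{(1)}\}\ge1/6$. UE~$0$ is served alone if $S_k<t$, and UE~$1$ is served alone if $S_k>t$. So the conditional mean rate is
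\[
\bar r=\big(t/2,\ 1-t^2/4\big),\qquad\text{and}\qquad H(w)=w\cdot\bar r .
\]
At the stated pair $(\theta^*,\nu^*)$ we have $w=(2/3,2/3)$ and $\bar r=\theta^*$. Feasibility and complementary slackness hold there, so the pair is a saddle point.

The term $H(w)-w\cdot\theta^*$ equals $(w^{(1)}-w^{(0)})^2/(4w^{(1)})$ if $t<2$, and is at least $w^{(0)}/8$ if $t=2$. Put $y=\nu^{(1)}-2/21$. Then $w^{(1)}-w^{(0)}=y-\nu^{(0)}+O(|e|)$ and $\sigma=\nu^{(0)}/2$. By (\ref{eq:three}),
\begin{equation}\label{eq:exQG}
|e|^2+|\nu-\nu^*|^2\le C\Lambda .
\end{equation}
With Lemma~\ref{lem:gap}, this gives $\cN^*=\{\nu^*\}$ and Condition~\ref{c:qg}. The bias of UE~$0$ stays at zero, so $Q=|e|^2+y^2$ along the trajectory. Since $\bar r$ is Lipschitz in $w$, we have $|\bar r-\theta^*|^2+|\bar r-\theta|^2\le CQ$.

Write $\E_k=\E[\,\cdot\mid\cF_k]$. Let $\langle X\rangle$ be the limit of $T^{-1}\sum_{k<T}\E X_k$ along a sequence of horizons that attains the $\liminf$ in the theorem and on which all the averages used below converge. For fixed $a$ and $b$, any bounded function $X$ of the state has $\langle\Delta X\rangle=0$.

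\emph{The term $a$.}
Almost surely $r_k$ lies on a coordinate axis. So $|r_k-\theta^*|\ge1/2$ and $|r_k-\theta_k|^2\ge1/8-Q_k$. Hence
\[
\E_k\Delta|e|^2=2a\,e\cdot(\bar r-\theta)+a^2\E_k|r-\theta|^2\ge a^2/8-CaQ .
\]
Averaging gives $a\le C\langle Q\rangle$. It remains to prove that $b\le C\langle Q\rangle$, and for this we may assume that $c$ exceeds any fixed constant.

\emph{The term $b$.}
Put $z=p^{(1)}$, $h=\bar r^{(1)}-3/4$ and
\[
\Psi=\Lambda+\tfrac c2z^2+yz .
\]
Since $|yz|\le cz^2/4+y^2/c$, (\ref{eq:exQG}) gives $Q/C\le\Psi\le C\Lambda+cz^2$ for large $c$.

Call slot $k$ \emph{free} if $|y_k|\le1/21$. For small $b$, the bias of UE~$1$ is not clipped in a free slot, so $\Delta y=bz$ and $v\cdot p=z^2$. Let $g=\nabla U(\theta)$. From $H(w_{k+1})\ge w_{k+1}\cdot\bar r_k$ and the concavity of $U$,
\[
\Delta\Lambda\ge(\bar r-\theta)\cdot\Delta g+(\bar r-\tmin)\cdot\Delta\nu .
\]
Also $\E_k\Delta g=a\nabla^2U(\theta)(\bar r-\theta)+O(a^2)$ and $\E_k\Delta z=-a(h+z)$. In a free slot we therefore have
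\begin{align*}
\E_k\Delta\Lambda&\ge bzh-Ca(Q+a),\\
\E_k\Delta\big(\tfrac c2z^2\big)&=-bz(h+z)+\tfrac{ab}2\,\E_k\big(r^{(1)}-\theta^{(1)}\big)^2,\\
\E_k\Delta(yz)&=bz^2-a(y+bz)(h+z)\ge bz^2-CaQ .
\end{align*}
UE~$1$ goes unserved with probability $t/2\ge1/12$, and $(\theta^{(1)})^2\ge1/4-Q$. Adding the three lines gives, in a free slot,
\begin{equation}\label{eq:Psi}
\E_k\Delta\Psi\ge\frac{ab}{96}-Ca(Q+a).
\end{equation}
In such a slot also $|\Delta\Psi|\le C(a+b|z|)$, so that $(\Delta\Psi)^2\le C(a^2+abc\,v\cdot p)$.

To dispose of the other slots we truncate $\Psi$. Since $y^2\le C\Psi$ and $|\Delta y|\le2b$, there is a constant $\psi>0$ such that, for small $b$, slot $k$ is free whenever $\min\{\Psi_k,\Psi_{k+1}\}<\psi$. Let $\Phi(s)=-\frac12((\psi-s)^+)^2$. Its derivative is $1$-Lipschitz and takes values in $[0,\psi]$ for $s\ge0$. In every slot,
\begin{align}
\Delta\Phi(\Psi)&\ge\Phi'(\Psi)\Delta\Psi-C(a^2+abc\,v\cdot p),\label{eq:Phi1}\\
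\Phi'(\Psi)&\ge\psi-C(\Lambda+c\,v\cdot p).\label{eq:Phi2}
\end{align}
In a free slot, these follow from the bounds on $(\Delta\Psi)^2$ and on $\Psi$. In any other slot, they hold because $\Delta\Phi(\Psi)=\Phi'(\Psi)=0$ and, by (\ref{eq:exQG}), $\Lambda\ge1/C$.

By (\ref{eq:deltaab}) and (\ref{eq:Wdrift}), $\langle\Lambda+c\,v\cdot p\rangle\le C(a+b)$. So (\ref{eq:Phi2}) gives $\langle\Phi'(\Psi)\rangle\ge\psi/2$ for small $a+b$. Now average (\ref{eq:Phi1}), using (\ref{eq:Psi}) in the slots where $\Phi'(\Psi)>0$, all of which are free. We obtain
\[
0\ge\frac{\psi\,ab}{192}-Ca\big(\langle Q\rangle+a\big)-Cab(a+b).
\]
For small $a+b$ this gives $b\le C(\langle Q\rangle+a)\le C\langle Q\rangle$, as required. \hfill$\blacksquare$

\end{document}
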